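# THE EXACT SECURITY MARGIN OF CLOSE SYMMETRIC BINARY MARKOV SOURCES UNDER INSERTIONS AND DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the source identification game for binary sources with memory, when the adversary inserts and deletes symbols and the analyst may use any test. For two symmetric Markov sources whose mean run lengths differ by at most one, we find the security margin, and with it Feldman's $\bar f$-distance, in closed form. An optimal test counts the stalls of a saturating counter whose size is set by the run lengths. If the best size is unique, the test remains exactly optimal under small Markov perturbations of any fixed order. It then also yields a Nash equilibrium for small false positive exponents and distortions near the margin. If that counter has three or more levels, block frequencies of fixed order and run-length histograms cannot reach the margin of the symmetric pair. For symmetric sources with flip probabilities at least $\sqrt2-1$ we solve the game for all positive exponents and distortions. For arbitrary symmetric pairs the counter attains at least 73% of the margin.

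## 1. INTRODUCTION

How much must a forger change a sequence before no test can tell where it came from? Barni [1] posed this question as a game between a Forensic Analyst (FA) and an Adversary (AD), and solved it for memoryless sources and an FA limited to letter frequencies. Barni and Tondi [2] identified the critical distortion, called the security margin, with an optimal transport cost; see [3] for the resulting theory. For sources with memory, [1] suggests replacing letter frequencies by Markov types or by the types of renewal processes. This leaves open what the true limit is, and whether such statistics reach it.

With memory, the transport problem no longer reduces to single letters. For Hamming distortion it is solved for ordered binary chains, where letter frequencies determine the answer [4]. In general, optimal couplings of Markov chains need not be Markov [5], and the algorithms of [6] optimize over a restricted class of couplings. For insertions and deletions, the operations that lengthen and shorten runs, the transport cost is Feldman's $\bar f$-distance [7]; we use its coupling version, see [8]. Exact constants are known when one word is periodic and the other is uniformly random [9]. We know of no earlier exact value for two distinct Markov chains with positive transitions and equal letter frequencies.

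Consider two symmetric binary Markov sources with mean run lengths $1+\kappa_X$ and $1+\kappa_Y$. We prove that, if $|\kappa_X-\kappa_Y|\le1$, the margin against an unrestricted FA is
$$L=\max_{c\in\{1,2,\dots\}}\left|\frac{\kappa_X}{\kappa_X+c}-\frac{\kappa_Y}{\kappa_Y+c}\right| \tag{1}$$
edits per symbol (Theorem 1). When the maximizing $c$ is unique, the solution extends to a neighbourhood of the pair among Markov sources of any fixed order. There we also find the equilibrium payoff near the margin, for small false positive exponents (Theorem 2). When moreover $c\ge2$, the statistics suggested in [1] are strictly suboptimal for the symmetric pair. First-order Markov types can lose an unbounded factor (Theorem 3).

The test statistic is not new. It is a discrete truncated variation [10], and related overflow counts serve to detect network flows [11]. Forward and backward counters, with an identity equivalent to the one behind Lemma 1, appear in recent work on deletion codes [12]. Our main contribution is the matching attack, which shows that no other test does better. It uses the flow formulation of optimal transport [13] and standard arguments for one-dimensional spin systems [14].

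## 2. NOTATION AND DEFINITIONS

Words are finite sequences over $\{+,-\}=\{+1,-1\}$. The distance $d(x,y)$ is the least number of insertions and deletions turning $x$ into $y$. For two sources,
$$2\bar f=\limsup_n\ \frac1n\min E\,d(x,y),$$
where the minimum is over couplings of their laws on words of length $n$.

A run is a maximal constant block. We write $x\setminus i$ for $x$ with its $i$-th symbol deleted, and $x\setminus R$ for $x$ with one symbol of the run $R$ deleted. We put $\Delta_Rh=h(x)-h(x\setminus R)$ and $t_+=\max(t,0)$. Logarithms are natural.

For $\kappa>0$, $M_\kappa$ is the stationary symmetric Markov source that flips with probability $p=1/(1+\kappa)$ and repeats with probability $q=\kappa p$.

### 2.1. The saturating counter

Fix an integer $c\ge0$, and let $[\,\cdot\,]$ denote clipping to the interval $[0,c]$. For a word $x$ of length $n$, define forward and backward counters by
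$$u_0=0,\quad u_t=[u_{t-1}+x_t],\qquad w_n=0,\quad w_{t-1}=[w_t+x_t].$$
A counter *stalls* when a step leaves it unchanged. Let $F_c(x)$ be the number of forward stalls plus $c-u_n$.

**Lemma 1.** *For every $t$,*
$$F_c(x)=\#\{\text{forward stalls in }x_1\dots x_t\}+\#\{\text{backward stalls in }x_{t+1}\dots x_n\}+|u_t+w_t-c|. \tag{2}$$
*Inserting a symbol $s$ after position $t$ changes $F_c$ by $|u_t+w_t+s-c|-|u_t+w_t-c|=\pm1$. In particular, $F_c$ is 1-Lipschitz for $d$.*

*Proof.* For $u,w\in\{0,\dots,c\}$ and $s=\pm1$,
$$\mathbf 1\{[u+s]=u\}+|[u+s]+w-c|=|u+w+s-c|.$$
The right side is symmetric in $u$ and $w$. Hence the right side of (2) does not depend on $t$, and at $t=n$ it is $F_c(x)$. The same identity gives the insertion rule. □

Let $c\ge1$, and let $P$ be a stationary Markov source of order $k$ with positive transitions. The counter and the last $k$ symbols form a primitive finite chain on their reachable states. By Perron–Frobenius theory [15, Sec. 3.1],
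$$E_Pe^{\theta F_c}=e^{nG_P(\theta)+O(1)},$$
where $e^{G_P(\theta)}$ is the Perron root of the transition matrix with stalls weighted by $e^\theta$. The function $G_P$ is analytic in $\theta$ and in the transition probabilities. Constant and alternating words have stall rates 1 and 0, so $G_P''>0$ and $G_P'$ has range $(0,1)$. We put
$$f_c(P)=G_P'(0),\qquad I_P(\gamma)=\sup_\theta\,(\theta\gamma-G_P(\theta)).$$
Under the law proportional to $Pe^{\theta F_c}$, the ratio $F_c/n$ concentrates exponentially at $G_P'(\theta)$.

**Lemma 2.** *Under $M_\kappa$, in the stationary regime,*
$$f_c(M_\kappa)=\frac{\kappa}{\kappa+c},\qquad e_c:=E[u_t\mid x_t=-]=\frac{c(c-1)}{2(\kappa+c)}. \tag{3}$$

*Proof.* For the chain $(u_t,x_t)$, give weight $1+\kappa$ to $(c,+)$ and $(0,-)$, and weight 1 to $(u,\pm)$ for $0<u<c$. In one step, weight 1 moves up from each level below $c$, weight 1 moves down from each level above 0, and weight $\kappa$ stalls at each end. The weights are therefore invariant. Their total is $2(\kappa+c)$, which gives (3). □

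We also put $e_0=0$.

## 3. SOURCE IDENTIFICATION WITH INSERTIONS AND DELETIONS

Both players know the genuine source $P_X$ and the source $P_Y$ available to the AD.

**Definition 1.** *Given $\lambda,D>0$, the edit game is the following zero-sum game.*

- *The FA chooses arbitrary acceptance regions $\Lambda_n\subseteq\{+,-\}^n$ such that $P_{fp}=P_X(x\notin\Lambda_n)$ satisfies $\liminf-\frac1n\log P_{fp}\ge\lambda$.*
- *The AD chooses randomized maps $y\mapsto z$ between words of length $n$, with $d(y,z)\le nD$.*
- *The payoff of the FA is $\varepsilon_{fn}=\liminf-\frac1n\log P_{fn}$, where $P_{fn}=\Pr(z\in\Lambda_n)$ and $y\sim P_Y$.*

**Definition 2.** *The security margin $\mathcal{SM}$ is the supremum of the $D$ for which some regions $\Lambda_n$ have $P_{fp}\to0$ and, against every attack, $P_{fn}\to0$. It is zero if there is no such $D$.*

By Lemma 1, thresholding $F_c$ gives
$$\mathcal{SM}\ge|f_c(P_X)-f_c(P_Y)|. \tag{4}$$
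For distortions below the right side, both errors of this test are exponentially small, as required in [2].

For the opposite bound, call two sequences of laws *$D$-close* if, for every $D'>D$, they have couplings with $\Pr(d>nD')\to0$. Suppose $P_X$ and $P_Y$ are $D$-close, or are within constant factors of $D$-close laws. If $P_{fp}\to0$, then the words within distance $nD'$ of $\Lambda_n$ have $P_Y$-probability tending to one. Hence $\mathcal{SM}\le D$. By gluing couplings, closeness obeys the triangle inequality.

Our attack deforms one source into the other gradually, using only edits that move $F_c$ in one direction.

### 3.1. Edit flows

A *flow* assigns a real number $V(x,R)$ to each run $R$ of each word $x$. It describes mass moving from $x\setminus R$ to $x$, relative to the probability of $x$. We call it *aligned for $c$* if $V\Delta_RF_c\ge0$ always. It is *strictly aligned* if $V\Delta_RF_c\ge\eta|R|$ always, for some $\eta>0$.

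Given laws $\mu_n$ on words of each length $n$, put
$$\mathrm{In}(x)=\sum_RV(x,R),\qquad \mathrm{Out}(x)=\sum_{(x',R):\,x'\setminus R=x}\frac{\mu_{n+1}(x')}{\mu_n(x)}V(x',R).$$
For every function $h$ on words,
$$E_{n+1}\sum_RV\Delta_Rh=E_{n+1}[h\,\mathrm{In}]-E_n[h\,\mathrm{Out}]. \tag{5}$$
The *drift* $v=\lim E_n[\mathrm{In}]/n$ is the relative rate at which the flow lengthens words.

Let $R$ occupy positions $t+1,\dots,t+\ell$. Its *entry values* $(\alpha,\beta)$ are $(u_t,w_{t+\ell})$ for a plus run, and $(c-u_t,c-w_{t+\ell})$ for a minus run. Put $\sigma=\alpha+\beta+\ell-c$. By Lemma 1, $\Delta_RF_c=1$ exactly when $\alpha+\min(c,\beta+\ell-1)\ge c$. That is,
$$\Delta_RF_c=1\ \text{ if }\sigma\ge1,\qquad \Delta_RF_c=-1\ \text{ if }\sigma\le0. \tag{6}$$
Write $\alpha_j=(c-\alpha-j)_+$ and $\beta_j=(c-\beta-j)_+$. For real $a,b$, define the flow
$$V^c_{a,b}(\alpha,\beta,\ell)=\kappa\big(b-1+a(\alpha+\beta)\big)+\sum_{j=1}^{\ell-1}\big(b+a(\alpha_j+\beta_{\ell-j})\big). \tag{7}$$
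Increasing $b$ by $\delta$ adds $\delta Z$ to this flow, where $Z=\kappa+\ell-1$. The next lemma says that each flow (7) moves $M_\kappa$ along the family of symmetric sources.

**Lemma 3.** *Under $M_\kappa$, the flow (7) satisfies*
$$\mathrm{In}(x)-\mathrm{Out}(x)=\kappa\,\partial_\kappa\log M_\kappa(x)+\xi(x_1,w_0)+\xi'(x_n,u_n)$$
*for bounded functions $\xi,\xi'$. Its drift is $q(2b-1+4ae_c)$.*

*Proof.* An insertion lengthens a run, splits a run with an opposite symbol, or adds an opposite symbol at one end of the word. The respective probability ratios are $q$, $p^2/q$ and $p$. A symbol splitting $R$ after its $j$-th position has entry values $(\alpha_j,\beta_{\ell-j})$. So $R$ contributes to $\mathrm{In}-\mathrm{Out}$ the amount
$$V(\alpha,\beta,\ell)-qV(\alpha,\beta,\ell+1)-\frac{p^2}{q}\sum_{j=1}^{\ell-1}V(\alpha_j,\beta_{\ell-j},1).$$
Now $V(\alpha,\beta,\ell+1)=V(\alpha,\beta,\ell)+b+a(\alpha_\ell+\beta_\ell)$ and $p\kappa=q$. The contribution therefore equals
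$$p(\ell-1)-q+qa(\alpha-\alpha_\ell+\beta-\beta_\ell). \tag{8}$$
Here $\alpha_\ell$ is the $\alpha$ of the next run and $\beta_\ell$ is the $\beta$ of the previous run, so the last term telescopes. The terms $p(\ell-1)-q$ sum to $\kappa\partial_\kappa\log M_\kappa(x)-q$. The remaining terms, including the two end insertions, have the stated form.

Runs have density $p$. In a typical run, $\ell$ is independent of $(\alpha,\beta)$ and $E(\ell-1)=\kappa$. By Lemma 2 and reversibility, $\alpha,\beta,\alpha_\ell,\beta_\ell$ all have mean $e_c$. Since $\Pr(\ell>j)=\kappa\Pr(\ell=j)$, we get $E\sum_{1\le j<\ell}\alpha_j=\kappa E\alpha_\ell=\kappa e_c$, and likewise for $\beta$. This gives the drift. □

We now choose $a$ and $b$ so that the flow changes sign where (6) does. For integers $c\ge1$ and $m\ge0$, let
$$\Theta_c=V^c_{p,\,1-pc},\qquad \Psi_m=\tfrac12\Big(V^m_{1/\kappa,\,1-m/\kappa}+V^{m+1}_{1/\kappa,\,1-m/\kappa}\Big).$$
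Each term uses the counters of its own size.

**Lemma 4.**

1. *If $\kappa\ge c-1$, then $\Theta_c$ is aligned for $c$ and has drift $q(\kappa-c)/(\kappa+c)$. On compact sets of $\kappa>c-1$, the flow $\Theta_c+\delta Z$ is uniformly strictly aligned for each small $\delta>0$.*
2. *If $\kappa\ge m$, then $\Psi_m$ is aligned for both $m$ and $m+1$. For $\kappa_0<\kappa_1$, its total drift $\int_{\kappa_0}^{\kappa_1}v\,d\kappa/\kappa$ has the sign of $\kappa_0\kappa_1-m(m+1)$.*

*Proof.* If $\sigma\le1$ or $\ell=1$, the positive parts in (7) can be dropped, and
$$V=\kappa\big(b-1+a(\sigma+c-\ell)\big)+(\ell-1)\big(b+a(c-\sigma)\big). \tag{9}$$
In both parts of the lemma $a,b\ge0$, so (7) is nondecreasing in $\ell$ for fixed $\alpha,\beta$.

For $\Theta_c$, expression (9) equals $p(\sigma-1)(\kappa+1-\ell)$. If $\sigma\le0$, then $\ell\le c$, so $\Theta_c\le-p(\kappa+1-c)\le0$. If $\sigma\ge1$, lowering $\ell$ until $\sigma=1$ or $\ell=1$ shows that $\Theta_c\ge0$. This proves alignment. Strict alignment of $\Theta_c+\delta Z$ follows because $Z\ge\min(\kappa,1)\ell$ always, while $Z\le\kappa+c-1$ when $\sigma\le0$. Lemma 3 gives the drift.

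By induction on the steps, a counter of size $m+1$ exceeds the counter of size $m$ by 0 or 1. Hence the two values of $\sigma$ differ by at most one, and taking positive parts in (7) commutes with averaging over the two sizes. So $\Psi_m$ is given by (7) with $c=m+\frac12$ and with $\alpha,\beta,\sigma$ replaced by their averages. Expression (9) becomes
$$(\sigma-\tfrac12)(\kappa+1-\ell)/\kappa.$$
There are three cases for the averaged $\sigma$.

- If $\sigma\le0$, both original values are at most 0. Also $\ell\le m$, so $\Psi_m\le0$.
- If $\sigma=\frac12$, then $\Psi_m=0$.
- If $\sigma\ge1$, both original values are at least 1. Lower $\ell$ until $\sigma\in\{\frac12,1\}$ or $\ell=1$. Then $\ell\le m+1\le\kappa+1$, so $\Psi_m\ge0$.

This proves alignment. By Lemma 3,
$$v=q\Big(1-\frac{2m}\kappa+\frac{2(e_m+e_{m+1})}\kappa\Big)=\frac{\kappa^2-m(m+1)}{(\kappa+m)(\kappa+m+1)}=\kappa\,\partial_\kappa\log\Big(\kappa+2m+1+\frac{m(m+1)}\kappa\Big).$$
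Integration gives the stated sign. □

The AD must return a word of the original length, so the total drift must vanish. For $0<\kappa_0<\kappa_1$ and an integer $c\ge1$, consider the condition
$$c-1\le\kappa_0,\qquad \kappa_1\le c+1,\qquad c(c-1)\le\kappa_0\kappa_1\le c(c+1). \tag{H}$$
We say that (H) holds *strictly* if all four inequalities are strict.

The difference in (1) equals $(\kappa_1-\kappa_0)/(\kappa_0+\kappa_1+c+\kappa_0\kappa_1/c)$. Thus the last two inequalities in (H) say that $c$ is a maximizer. If $\kappa_1-\kappa_0\le1$, they imply the first two, and (H) holds strictly when the maximizer is unique.

**Lemma 5.** *Under (H) there are flows $V_\kappa$, $\kappa\in[\kappa_0,\kappa_1]$, aligned for $c$ and with total drift zero. They are convex combinations of flows (7) of sizes at most $c+1$, piecewise continuous in $\kappa$. If (H) holds strictly, they can be taken uniformly strictly aligned.*

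*Proof.* The family $\Psi_{c-1}$ is aligned and has nonnegative total drift. As a second aligned family, take $\Theta_c$ for $\kappa<c$ and $\Psi_c$ for $\kappa\ge c$. If $\kappa_0\ge c$, its total drift is nonpositive by Lemma 4. If $\kappa_0<c$, the part below $c$ is negative, and any part above $c$ is nonpositive because $c\kappa_1\le c(c+1)$. Some convex combination of the two families therefore has total drift zero.

If (H) holds strictly, the two total drifts have strictly opposite signs. We can then give a small positive weight to $\Theta_c+\delta Z$ and still balance the drift. □

### 3.2. From flows to attacks

We turn Lemma 5 into a coupling, allowing perturbations of the sources. Fix $k\ge1$, and consider the laws
$$\mu_n^{\kappa,\psi,\theta}(x)\ \propto\ M_\kappa(x)\exp\Big(\sum_{t=1}^{n-k}\psi(x_t,\dots,x_{t+k})+\theta F_c(x)\Big). \tag{10}$$
The *size* of the perturbation is $\|\psi\|_\infty+|\theta|$, which we assume is at most 1. In this subsection $\kappa\in[\kappa_0,\kappa_1]$, and constants depend only on $c,k,\kappa_0,\kappa_1$.

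A *reset* is a block of $K=c+k+3$ plus signs. The laws (10) have three properties.

- (a) Changing one symbol changes the log-probability by $O(1)$.
- (b) Across any cut, the log-probability is a function of the left part plus a function of the right part, up to $O(1)$. This follows from (2).
- (c) Given a reset at a specified place, its two sides are independent.

A function is *local at $t$* if it is determined by the symbols in any interval around $t$ that, on each side, either reaches the end of the word or ends with a reset not containing $t$. Examples are functions of the symbols within distance $k+1$ of $t$ and of the counters of sizes at most $c+1$ at times $t-1$ and $t$.

**Lemma 6.** *There are $C$ and $\rho<1$ such that, under (10), for every function $h$ on words and every $\xi$ local at $t$,*
$$|\mathrm{Cov}_n(h,\xi)|\le C\|\xi\|_\infty\sum_i\rho^{|i-t|}E_n|h(x)-h(x\setminus i)|. \tag{11}$$

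*Proof.* Let $J_j=[t-j,t+j]\cap[1,n]$. Let $\xi_j$ be the conditional mean of $\xi$ given the symbols outside $J_j$, and put $\xi_{-1}=\xi$.

Take two outside configurations and sample their interiors independently. On each side of $t$ where $J_j$ does not reach the end of the word, fix $\lfloor j/K\rfloor$ disjoint blocks of length $K$. By (a), each block is a reset in both samples with probability bounded below, whatever the other symbols are. So, except with exponentially small probability, each such side has a common reset. Condition on the outermost common resets among these blocks and on everything beyond them. By (c) and locality, $\xi$ then has the same law in both samples. Hence, for some $\rho_0<1$,
$$\|\xi_j-E\xi\|_\infty\le C\|\xi\|_\infty\rho_0^j.$$

For an interval $J$, let $r(J)=E|h(x)-h(x')|$, where $x'$ is obtained by resampling $x$ on $J$ from its conditional law. Split $J$ into halves $J'$ and $J''$. By (b), the conditional law of their contents $(A,B)$ is within constant factors of the product of its marginals. Passing from $(A,B)$ to the resampled $(A',B')$ through $(A,B')$ gives
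$$r(J)\le C\big(r(J')+r(J'')\big).$$
Iteration yields $r(J)\le|J|^{C'}\sum_{i\in J}r(\{i\})$. Also $r(\{i\})\le2E|h(x)-h(x\setminus i)|$, because in that case $x'\setminus i=x\setminus i$.

Finally, $\xi_{j-1}-\xi_j$ has conditional mean zero given the symbols outside $J_j$. Therefore
$$|\mathrm{Cov}(h,\xi)|\le\sum_{j\ge0}\|\xi_{j-1}-\xi_j\|_\infty\,r(J_j).$$
This gives (11) for any $\rho\in(\rho_0,1)$. □

The comparison of two samples in this proof also applies to words of different lengths, matched at chosen positions. So the mean of a bounded, translation-invariant local term converges exponentially fast in its distance from the ends of the word.

**Lemma 7.** *Assume one of the following.*

1. *(H) holds and $\mu^i=M_{\kappa_i}$ for $i=0,1$.*
2. *(H) holds strictly and $\mu^i=\mu^{\kappa_i,\psi_i,\theta_i}$, with sizes at most a sufficiently small $\epsilon>0$.*

*Then there are couplings of $y\sim\mu_n^0$ and $z\sim\mu_n^1$ with*
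$$E\big[d(y,z)-F_c(z)+F_c(y)\big]=O(\sqrt n).$$
*If $F_c/n$ tends in probability to $\gamma_i$ under $\mu^i$, the laws are $(\gamma_1-\gamma_0)$-close.*

*Proof.* In case 1 put $\epsilon=0$. Interpolate $(\log\kappa,\psi,\theta)$ linearly in $s\in[0,1]$. Let $S$ be the $s$-derivative of the logarithm of the right side of (10), and let $\tau=\log(\kappa_1/\kappa_0)$. We use the flow $V=\tau(V_\kappa+\delta Z)$, with $\delta$ chosen in Step 1.

*Step 1: the drift.* In (7), assign $\kappa(b-1+a\alpha)$ to the first position of the run, $\kappa a\beta$ to the last, and the $j$-th summand to the $j$-th position. This writes $\mathrm{In}$ as a sum of bounded local terms, one for each position. Hence $E_m\mathrm{In}=mv(s)+O(1)$, with $v$ piecewise continuous.

The exponent in (10) is $O(\epsilon)$-Lipschitz. Apply Lemma 6 with this exponent as $h$, while scaling the perturbation up from zero. It shows that the perturbation changes the drift by $O(\epsilon)$. The drift of $Z$ is at least $\min(\kappa_0,1)$ under every source. So some $\delta=O(\epsilon)$ gives
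$$\int_0^1v(s)\,ds=0.$$
In case 2, $V$ remains uniformly strictly aligned when $\epsilon$ is small.

*Step 2: the balance equation.* The function $\mathrm{Out}$ splits into bounded local terms in the same way. Indeed, the probability ratio for lengthening a run can be evaluated at any of its positions, and it is local there by Lemma 1.

One insertion changes the exponent in (10) by $O(\epsilon)$. It follows that consecutive normalizing constants have ratio $1+O(\epsilon)$, and that every ratio in $\mathrm{Out}$ is its unperturbed value times $1+O(\epsilon)$. Also, $F_c$ is a sum of bounded local terms. By Lemma 3, $S-\mathrm{In}+\mathrm{Out}$ thus consists of two bounded local end terms and one local term of size $O(\epsilon)$ per position.

*Step 3: a differential inequality.* Let $g$ be any 1-Lipschitz function on words, and put $h=F_c-g$. Then $h$ is 2-Lipschitz and $\Delta_Rh=|\Delta_Rh|\,\Delta_RF_c$. Write
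$$H_m(s)=E_mh,\qquad T_m(s)=E_m\sum_R|R|\,|\Delta_Rh|\le2m.$$
The first $m$ symbols under $\mu_{m+1}$ have a bounded density with respect to $\mu_m$, and it is local at $m$. So Lemma 6 gives $H_{m+1}-H_m=O(1)$. It also shows that $\partial_sH_m=\mathrm{Cov}_m(h,S)$ and $\mathrm{Cov}_m(h,\mathrm{In})$ are $O(m)$. By Step 2,
$$\partial_sH_m\ge\mathrm{Cov}_m(h,\mathrm{In})-\mathrm{Cov}_m(h,\mathrm{Out})-C\epsilon T_m-O(1).$$

Applied to a constant function, (5) gives $E_m\mathrm{Out}=E_{m+1}\mathrm{In}$. Applied to $h$, it gives
$$\mathrm{Cov}_{m+1}(h,\mathrm{In})-\mathrm{Cov}_m(h,\mathrm{Out})+(H_{m+1}-H_m)E_{m+1}\mathrm{In}=E_{m+1}\sum_RV\Delta_Rh\ge C\epsilon T_{m+1}.$$
The inequality follows from alignment in case 1, and from strict alignment with $\epsilon$ small in case 2. Put $B_m=\mathrm{Cov}_m(h,\mathrm{In})-C\epsilon T_m=O(m)$. The last two displays yield
$$\partial_sH_m+mv(s)(H_{m+1}-H_m)\ge B_m-B_{m+1}-O(1). \tag{12}$$

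*Step 4: averaging over lengths.* Extend $H_m$ to real $m$ by linear interpolation. Let
$$N(s)=n\exp\int_0^sv,\qquad l=\lceil\sqrt n\,\rceil,\qquad A(s)=\frac1l\sum_{i=0}^{l-1}H_{N(s)+i}(s).$$
Then $N(0)=N(1)=n$, and $A$ is Lipschitz in $s$. For almost every $s$, $A'(s)$ is the average of the left side of (12) over $m=\lfloor N\rfloor,\dots,\lfloor N\rfloor+l-1$, up to two errors. Interpolating $\partial_sH_m$ costs $O(n/l)$, since its successive differences telescope. Replacing $N$ by $m$ in the coefficient of $v$ costs $O(l)$.

The terms $B_m-B_{m+1}$ also telescope, so $A'(s)\ge-O(\sqrt n)$. At $s=0$ and $s=1$ we have $A=H_n+O(l)$. Thus $H_n(1)\ge H_n(0)-O(\sqrt n)$, that is,
$$E_{\mu^1_n}g-E_{\mu^0_n}g\le E_{\mu^1_n}F_c-E_{\mu^0_n}F_c+O(\sqrt n),$$
uniformly in $g$.

Every 1-Lipschitz function on words of length $n$ extends to a 1-Lipschitz function on all words. Kantorovich duality therefore supplies the coupling. The variable $d(y,z)-F_c(z)+F_c(y)$ is nonnegative, so Markov's inequality gives the last assertion. □

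### 3.3. Security margin of symmetric sources

**Theorem 1.** *Let $P_X=M_{\kappa_X}$ and $P_Y=M_{\kappa_Y}$ be distinct, let $\kappa_0<\kappa_1$ be their parameters in increasing order, and let $L$ be given by (1).*

1. *If $\kappa_1-\kappa_0\le1$, or more generally if (H) holds for some $c$, then $\mathcal{SM}=2\bar f=L$. For $D<L$, thresholding $F_c$ makes both errors exponentially small. For $D>L$, every test with $P_{fp}\to0$ can be attacked so that $P_{fn}\to1$.*
2. *For every pair, $0.73\,\mathcal{SM}\le L\le\mathcal{SM}$.*

*Proof.* Lemmas 1 and 2 give $\mathcal{SM}\ge L$ and $2\bar f\ge L$. Under (H), Lemma 7 gives the matching upper bounds and the attack. This proves part 1.

For part 2, put $t=\frac14\log(\kappa_1/\kappa_0)$. We have $\kappa\partial_\kappa f_c(M_\kappa)=\kappa c/(\kappa+c)^2\le\frac14$. Applying Lemma 7 along steps of length at most one shows that the sources are $t$-close. They are also 1-close, since independent samples differ in $n/2+o(n)$ positions. Hence $\mathcal{SM}\le\min(t,1)$.

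Suppose $\kappa_0\kappa_1\ge1$. Choose an integer $c$ within a factor $\sqrt2$ of $\sqrt{\kappa_0\kappa_1}$. Then
$$L\ge\frac{\kappa_1-\kappa_0}{\kappa_0+\kappa_1+\frac3{\sqrt2}\sqrt{\kappa_0\kappa_1}}\ge0.97\tanh t\ge0.97\tanh(1)\min(t,1)\ge0.73\,\mathcal{SM}.$$

Suppose $\kappa_0\kappa_1<1$. If $\kappa_1\le1$, part 1 applies. Otherwise put $s=\frac12\log\kappa_1$ and $r=\frac12-\kappa_0/(1+\kappa_0)$, so that $r\ge\frac12\tanh s$. Passing through $M_1$ gives $\mathcal{SM}\le\min(1,r+s/2)$, while $c=1$ gives $L\ge r+\frac12\tanh s$. For $s\le1$ this is at least $\tanh(1)(r+s/2)$. For $s>1$ it is at least $\tanh(1)$. In both cases $L\ge0.73\,\mathcal{SM}$. □

For example, the margin between a fair coin and a source with flip probability $1/3$ is $1/6$. Between mean run lengths 10 and 11 it is $1/38$.

### 3.4. Payoff at the equilibrium

We describe the case $f_c(P_X)>f_c(P_Y)$. In the opposite case, use $n+c-F_c$ in place of $F_c$ in the test and in the definitions of $f_c$ and $I$. Put
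$$\gamma_\lambda=\min\{\gamma\in[0,1]:I_{P_X}(\gamma)\le\lambda\},\qquad \Lambda_n^*=\{z:F_c(z)\ge n\gamma_\lambda\}.$$

**Theorem 2.** *Consider either of the following settings.*

1. *The sources are distinct symmetric Markov sources with flip probabilities at least $\sqrt2-1$. Here $c=1$, and $\lambda,D>0$ are arbitrary.*
2. *(H) holds strictly, $k\ge1$ is fixed, and $\eta>0$ is sufficiently small in terms of $\kappa_0,\kappa_1,k$. The sources are stationary Markov of order $k$, with transition probabilities within $\eta$ of those of $M_{\kappa_0}$ and $M_{\kappa_1}$, in either order. Also $0<\lambda<\eta$ and $D>|f_c(P_X)-f_c(P_Y)|-\eta$.*

*Then $\mathcal{SM}=|f_c(P_X)-f_c(P_Y)|$. The test $\Lambda^*$ and a randomized attack form a Nash equilibrium of the edit game, with payoff*
$$\varepsilon^*=I_{P_Y}\big(\max\{\gamma_\lambda-D,\ f_c(P_Y)\}\big). \tag{13}$$

*Proof.* In setting 1 both parameters are at most $\sqrt2$, so (H) holds with $c=1$. In setting 2 each source is within constant factors of a law (10), where $\theta=0$ and $\psi$ is the log-ratio of transition probabilities. The formula for $\mathcal{SM}$ follows from (4) and Lemma 7.

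By Chernoff's bound, $\Lambda^*$ is admissible. An attack on it succeeds only if $F_c(y)\ge n(\gamma_\lambda-D)$. So $\Lambda^*$ earns at least $\varepsilon^*$ against every attack.

For the converse, choose $\gamma'$ slightly above $\max\{\gamma_\lambda,f_c(P_Y)\}$. Then choose $\gamma''$ slightly above $\max\{\gamma'-D,f_c(P_Y)\}$. In this way
$$f_c(P_Y)<\gamma''<\gamma'<f_c(P_X),\qquad \gamma'-\gamma''<D,\qquad I_{P_X}(\gamma')<\lambda,$$
and $I_{P_Y}(\gamma'')$ is as close to $\varepsilon^*$ as we wish. Tilt $P_X$ and $P_Y$ exponentially in $F_c$ so that $F_c/n$ concentrates at $\gamma'$ and $\gamma''$, respectively.

Up to constant factors, the tilted laws are laws $P',Q'$ covered by Lemma 7. In setting 1, $F_1$ is the number of repeats plus $O(1)$, so $P'$ and $Q'$ are symmetric sources with parameters between the original ones. In setting 2 the tilts are uniformly small when $\eta$ is small, because $G''$ is positive and continuous.

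The AD draws $z$ given $y$ from the coupling of $Q'$ and $P'$. It outputs $z$ if $d(y,z)\le nD$, and $y$ otherwise. On a set of $P'$-probability tending to one, $P'/P_X=e^{nI_{P_X}(\gamma')+o(n)}$. Hence every admissible test has $P'(\Lambda_n)\to1$, and the attack succeeds with probability tending to one when $y\sim Q'$. The same change of measure from $Q'$ to $P_Y$ gives
$$P_{fn}\ge e^{-nI_{P_Y}(\gamma'')-o(n)}.$$

This attack does not depend on the test. For each $j\ge1$, take one with $I_{P_Y}(\gamma'')\le\varepsilon^*+1/j$, and play it with probability $2^{-j}$. The mixture holds every admissible test to payoff at most $\varepsilon^*$. □

In setting 1, $I_P(\gamma)$ is the binary divergence between $\gamma$ and the repeat probability of $P$. Thus (13) takes the form of the Bernoulli payoff in [1], with repeats in place of ones.

### 3.5. Analysts with limited resources

Let $\mathcal T_k(x)$ consist of the first $k$ symbols of $x$, the counts of all blocks of length at most $k$, and the run-length histograms of both signs. It includes the Markov types of order below $k$ and the run-length types.

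**Theorem 3.** *Let $P_X=M_{\kappa_X}$ and $P_Y=M_{\kappa_Y}$.*

1. *Suppose (H) holds strictly with $c\ge2$. For every $k$ there is $D<\mathcal{SM}$ at which every test based on $\mathcal T_k$ with $P_{fp}\to0$ can be attacked so that $P_{fn}\to1$.*
2. *If $\kappa_X<\kappa_Y$, the margin of tests based on the first symbol and the pair counts is $p_X-p_Y$. For $\kappa_X=m$ and $\kappa_Y=m+1$, with $m$ a positive integer, the unrestricted margin is larger by the factor $(m+1)(m+2)/(4m+2)$.*

*Proof.* For part 1, let $W=(+-)^k$, and consider the words
$$+^c\;W\,s_1\,W\,s_2\cdots W\,s_{2c}\,W\;-^c.$$
Let $A$ be the word with $s=-^c+^c$, and $B$ the word with $s=(-+)^c$. A window of length at most $k$ meets at most one $s_i$, and each $s_i$ turns one run of length one into a run of length two. Hence exchanging $A$ and $B$ inside any word preserves $\mathcal T_k$ and the probability under $P_X$.

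The forward counter is at $c-1$ after the first $W$, and again after the last $W$. Between these points it stalls twice in $A$ and, since $c\ge2$, never in $B$. So replacing $A$ by $B$ lowers $F_c$ by 2. Occurrences of these words cannot overlap: each begins with $c+1\ge3$ plus signs, contains no other such block, and ends with a minus sign.

Suppose $\kappa_X>\kappa_Y$. Draw $x\sim P_X$ and replace each $A$ by $B$ independently with probability $\delta$. The result has law
$$P'(x)=P_X(x)(1-\delta)^{\#A(x)}(1+\delta)^{\#B(x)}.$$
This is a law (10), with window length $|A|$ and size $O(\delta)$. Its stall rate is $f_c(P_X)-2\delta P_X(A)$. For small $\delta$, Lemma 7 shows that $P'$ and $P_Y$ are $(\mathcal{SM}-2\delta P_X(A))$-close. But $\mathcal T_k$ has exactly the same law under $P'$ and $P_X$. So the test accepts $P'$ with probability tending to one, and the claim follows. If $\kappa_X<\kappa_Y$, replace $B$ by $A$ instead.

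For part 2, counting runs achieves the margin $p_X-p_Y$. For the converse, the AD draws an independent $x\sim P_X$. With high probability, $x$ has $n(p_X-p_Y)+o(n)$ more runs than $y$. It also has $n(p_X-p_Y)/2+o(n)$ fewer pairs of each of the kinds $++$ and $--$.

The AD first matches the end symbols of $x$ with at most two insertions. It then matches the number of runs by inserting opposite symbols, half inside plus runs and half inside minus runs, up to rounding. Finally it deletes repeated symbols until the counts of $++$ and $--$ agree. Every edit after the first stage removes one surplus repeated pair, so the cost is $n(p_X-p_Y)+o(n)$. The result has the length, first symbol and pair counts of $x$, and is accepted whenever $x$ is.

For $\kappa_X=m$ and $\kappa_Y=m+1$ we have $p_X-p_Y=1/((m+1)(m+2))$, whereas Theorem 1 gives $\mathcal{SM}=1/(4m+2)$. □

Part 1 applies to any two distinct parameters slightly above $\sqrt2$. So the constant $\sqrt2-1$ in Theorem 2 cannot be lowered.

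## 4. CONCLUSIONS

For symmetric binary Markov sources whose mean run lengths differ by at most one, a saturating counter determines the limit of identification under insertions and deletions. With short runs the counter has two levels and simply counts runs. When the unique best counter is larger, it uses information about the order of the runs that neither a run-length histogram nor block frequencies of any fixed order retain.

For distant symmetric pairs we have determined the margin only within a factor $1/0.73$. The neighbourhoods in Theorem 2 are not explicit, and for $c\ge2$ the payoff is established only for small $\lambda$ and for $D$ near or above the margin. Strongly asymmetric sources, larger alphabets and the exact Hamming margin are not settled here.

## 5. REFERENCES

[1] M. Barni, "A game theoretic approach to source identification with known statistics," in *Proc. IEEE ICASSP*, 2012.

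[2] M. Barni and B. Tondi, "Source distinguishability under distortion-limited attack: an optimal transport perspective," *IEEE Trans. Information Forensics and Security*, vol. 11, 2016. arXiv:1407.3704.

[3] M. Barni and B. Tondi, "Theoretical foundations of adversarial binary detection," *Foundations and Trends in Communications and Information Theory*, vol. 18, no. 1, 2020.

[4] A. Galves, N. L. Garcia, and C. Prieur, "Perfect simulation of a coupling achieving the $\bar d$-distance between ordered pairs of binary chains of infinite order," arXiv:0907.1113, 2009.

[5] M. H. Ellis, "The $\bar d$-distance between two Markov processes cannot always be attained by a Markov joining," *Israel J. Math.*, vol. 24, 1976.

[6] K. O'Connor, K. McGoff, and A. B. Nobel, "Optimal transport for stationary Markov chains via policy iteration," *J. Machine Learning Research*, vol. 23, 2022.

[7] J. Feldman, "New $K$-automorphisms and a problem of Kakutani," *Israel J. Math.*, vol. 24, 1976.

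[8] D. Bucki, M. Kupsa, and D. Kwietniak, "On (non-) equivalence of variants of $\bar f$-distance for invariant measures," arXiv:2612.15238, 2026.

[9] B. Bukh and C. Cox, "Periodic words, common subsequences and frogs," *Annals of Applied Probability*, vol. 32, 2022.

[10] R. M. Łochowski and R. Ghomrasni, "The play operator, the truncated variation and the generalisation of the Jordan decomposition," *Mathematical Methods in the Applied Sciences*, vol. 38, 2015.

[11] T. He and L. Tong, "Detection of information flows," *IEEE Trans. Information Theory*, vol. 54, 2008.

[12] "The zero-rate threshold for adversarial binary deletions," arXiv:2612.22047, 2026.

[13] F. Santambrogio, *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[14] F. Martinelli, "Lectures on Glauber dynamics for discrete spin models," in *Lecture Notes in Mathematics*, vol. 1717. Springer, 1999.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
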